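\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PZ}{\mathbb{P}_Z}
\newcommand{\Au}{\mathbb{A}}
\newcommand{\one}{\pmb{1}}
\newcommand{\zero}{\pmb{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gl}{\underline{\gamma}}
\newcommand{\gu}{\overline{\gamma}}
\newcommand{\rng}[1]{\|#1\|_{rng}}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}

\title[Signum Consensus Protocol with Small Noise]{From Non-uniqueness to Spanning Trees: Signum Consensus Protocol with Small Symmetric Noise on Arbitrary Weighted Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

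\begin{document}

\begin{abstract}
We study the signum consensus protocol on arbitrary weighted directed graphs under small additive noise. Without noise, its Filippov solutions need not be unique and can diverge even on a strongly connected graph. We consider centered continuous noise with stationary ergodic increments and an independent nondegenerate Brownian part. As the noise vanishes, the trajectories converge to a single deterministic, piecewise linear Filippov solution. If the noise is symmetric, this solution reaches consensus in finite time from every initial state if and only if the graph has a directed spanning tree, whatever the weights. For Brownian noise, the same condition is necessary and sufficient for the differences between the agents to have a stationary distribution, and we obtain the optimal rate of the vanishing-noise limit. A Noisy Polarization Index gives the exact worst-case rate under bounded disturbances. Symmetry cannot be dropped: a centered but skewed vanishing noise can polarize a strongly connected network from every initial state.
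\end{abstract}

\maketitle

\section{Introduction}

A consensus protocol is a local rule meant to bring the states of a network of agents together. With agent set $\V$ and influence weights $w_{ji}\ge0$ from $j$ to $i$, the linear protocol and the signum protocol are
\begin{align}
\dot x_i(t)&=\sum_{j\in\V}w_{ji}\big(x_j(t)-x_i(t)\big),\qquad i\in\V,\label{linear}\\
\dot x_i(t)&=\sum_{j\in\V}w_{ji}\sign\big(x_j(t)-x_i(t)\big),\qquad i\in\V.\label{signum}
\end{align}
The linear protocol reaches consensus from every initial state exactly when the graph has a directed spanning tree \cite{RB}. The signum protocol needs only one bit per edge, and it reaches consensus in finite time on connected undirected or detail-balanced graphs \cite{CLX}.

However, on general directed graphs \eqref{signum} is ill-posed, because sliding along several discontinuity surfaces at once is not uniquely defined \cite{DL,Je}. Li, Wang and Li \cite{LWL} analyzed the worst case over all solutions, allowing each sign to be evaluated independently at a tie. They showed that all solutions reach consensus exactly when their Polarization Index $\mathbb P(\mathcal W)$ is negative. This fails on many strongly connected graphs. In their simulations, groups of mutually attracting agents move away from each other, and tiny changes of the initial state switch the outcome. Two questions remain: which solution does a real, slightly noisy network follow, and when does that solution reach consensus?

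With Brownian noise, \eqref{signum} becomes an order-based diffusion in the sense of Jourdain and Reygner \cite{JR}. Its small-noise limit points are Filippov solutions \cite{BOQ}. The limit is identified in \cite{JR} for two particles, for drifts depending only on rank, and for a single cluster under a stability condition on partial sums of the drifts. Ergodicity is known under conditions of the same type \cite{PP,IPBKF,JR}. For \eqref{signum} itself, Chatterjee and Pal \cite{CP} proved ergodicity on connected undirected graphs, where the drift is a gradient. On a directed graph there is in general no potential. There may even be a divergent Filippov solution from every initial state (Section~\ref{ss:skew}), so stability of the noisy system cannot be deduced from stability of the differential inclusion.

This paper answers both questions on every weighted directed graph. The noise is centered and continuous, has stationary ergodic increments, and contains an independent nondegenerate Brownian part. There are two contributions.

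The \textit{first} contribution is a selection theorem. As the noise vanishes, the trajectories converge to one deterministic Filippov solution, which may depend on the law of the noise. It is nonexpansive in the initial state, and its number of linear pieces is bounded in terms of the number of agents. No stability or genericity condition is imposed on the weights, and clusters may both merge and split. For Brownian noise we prove the optimal rate of convergence.

The \textit{second} and main contribution is that symmetric noise restores the criterion of the linear theory. All selected solutions reach consensus in finite time if and only if the graph has a spanning tree. For Brownian noise of any fixed intensity, the differences between the agents are exponentially ergodic if there is a spanning tree, and have no stationary distribution otherwise. We also find the exact worst-case rate under bounded disturbances. The results hold for every odd, monotone rule based on comparisons.

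The proofs use several known ideas. Applying the subadditive ergodic theorem to monotone, translation-invariant random maps comes from discrete event systems \cite{BF,Vi}. Assigning velocities to subsystems, and deducing stability from scaling limits, come from queueing theory \cite{Ma,Dai}. Noise-induced agreement is also known for the Hegselmann--Krause model \cite{SCH}. The central new step is Lemma~\ref{l:strict}: a group that holds together under noise slows down strictly under any outside pull on one of its roots. Combined with symmetry, this permits an induction on the number of agents.

The rest of the paper proceeds as follows. Section~\ref{s:model} defines the system, and Section~\ref{s:exist} shows that it is well-posed (Theorem~\ref{t:exist}). Section~\ref{s:select} identifies the vanishing-noise limit (Theorem~\ref{t:select}). Section~\ref{s:cons} gives the worst-case rate (Theorem~\ref{t:index}), the spanning tree criterion (Theorem~\ref{t:tree}) and the ergodicity criterion (Theorem~\ref{t:erg}). Section~\ref{s:comp} treats approximation (Theorem~\ref{t:rate}). Section~\ref{s:opinion} interprets the results, Section~\ref{s:ex} gives examples, and Section~\ref{s:concl} concludes.

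\subsection*{\textbf{Notation}}
For a vector $x$, let $M(x)$ and $m(x)$ be its largest and smallest coordinates, $\rng{x}:=M(x)-m(x)$, and $\|x\|:=\max_i|x_i|$. The order $\preceq$ is coordinatewise. For $V\subset\V$, we write $x_V$ for the restriction of $x$, $\one_V$ for the indicator vector, and $V^c:=\V\setminus V$. Probability and expectation are $\Pr$ and $\E$. The letter $c$ denotes a finite constant that may change from line to line.

\section{Dynamic Modeling}\label{s:model}

Let $\V=\{1,\dots,n\}$.

\begin{Definition}[Comparison Rule]
A comparison rule is a family $g=(g_i)_{i\in\V}$, where $g_i$ is a real function on the subsets of $\V\setminus\{i\}$ that is nondecreasing under inclusion. Its vector field is
\[
f_i(x):=g_i(\{j\mid x_j>x_i\}).
\]
The rule is odd if $g_i(A)=-g_i(\V\setminus(A\cup\{i\}))$ for all $i$ and $A$. Its graph has an edge $(j,i)$ if $g_i(A\cup\{j\})>g_i(A)$ for some $A$.
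\end{Definition}

Put $L:=\max_{i,A}|g_i(A)|$. Away from ties, \eqref{signum} is given by the odd rule
\begin{equation}\label{signrule}
g_i(A)=\sum_{j\in A}w_{ji}-\sum_{j\notin A\cup\{i\}}w_{ji},
\end{equation}
whose edges are the pairs $j\ne i$ with $w_{ji}>0$. The sign of \eqref{signrule} is another odd rule, under which each agent moves toward a weighted median of its neighbors.

A \emph{root} is an agent from which every agent can be reached along edges. A nonempty set is \emph{closed} if no edge enters it from outside. Every closed set contains every root. A graph has a spanning tree if and only if it has a root, and if and only if it has no two disjoint closed sets.

\begin{Definition}[Noise]
A noise is a process $Z=B+J$ in $\R^n$ with the following properties. The process $B$ is a driftless Brownian motion from $\zero$ with nonsingular covariance. The process $J$ is continuous, independent of $B$, and has stationary ergodic increments, with $J(0)=\zero$, $\E\sup_{t\le1}\|J(t)\|<\infty$ and $\E J(1)=\zero$. The noise is Brownian if $J\equiv\zero$. It is symmetric if the processes $Z$ and $-Z$ have the same law.
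\end{Definition}

Brownian increments are mixing, so $Z$ has stationary ergodic increments. Put $Z^\eps(t):=\eps Z(t/\eps)$. By the ergodic theorem, $\sup_{t\le T}\|Z^\eps(t)\|\to0$ almost surely and in $L^1$ as $\eps\to0$. In the Brownian case, $Z^\eps$ has the law of $\sqrt\eps B$. We study
\begin{equation}\label{sys}
X^\eps(t)=x+\int_0^t\big[f(X^\eps(s))+d(s)\big]\,\mathrm ds+Z^\eps(t),
\end{equation}
where the disturbance $d$ is bounded and measurable. The equation is solved path by path, so $d$ may depend on the state and on the noise.

For disjoint $C,A\subset\V$ with $C\neq\emptyset$, the \emph{subsystem} $(C|A)$ has agent set $C$, noise $Z_C$, and rule $I\mapsto g_i(A\cup I)$. It describes $C$ while $A$ lies above $C$ and all other agents lie below. We write $(C|A)\preceq(C'|A')$ if
\[
A\subset A',\qquad A\cup C\subset A'\cup C',\qquad C\cap C'\ne\emptyset .
\]
For example, $(V|\emptyset)\preceq(\V|\emptyset)$ and $(\V|\emptyset)\preceq(V|V^c)$. The \emph{cluster} of agent $i$ in a state $x$ is the subsystem with $C=\{j\mid x_j=x_i\}$ and $A=\{j\mid x_j>x_i\}$.

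\section{Existence of Solutions}\label{s:exist}

\begin{Lemma}\label{l:comp}
Let $(C|A)\preceq(C'|A')$. Let $X$ and $Y$ solve \eqref{sys} for these two subsystems, with the same noise path and with disturbances $d$ and $d'$. Then, for almost every $t$,
\[
\frac{\mathrm d}{\mathrm dt}\max_{i\in C\cap C'}(X_i-Y_i)\le\max_{i\in C\cap C'}(d_i-d_i').
\]
\end{Lemma}
\begin{proof}
The functions $X_i-Y_i$ are Lipschitz. At almost every time, the derivative of their maximum equals the derivative of any maximizing coordinate $i$. Suppose that $j\in A$, or that $j\in C$ and $X_j>X_i$. If $j\notin A'$, then $j\in C\cap C'$ and $Y_j-Y_i\ge X_j-X_i>0$. So the argument of $g_i$ for $X$ is contained in its argument for $Y$, and monotonicity of $g_i$ gives the claim.
\end{proof}

The lemma also compares two rules $g'\le g$, since a solution for $g'$ is a solution for $g$ with an additional nonpositive disturbance.

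\begin{Theorem}\label{t:exist}
For almost every noise path, the following holds for all comparison rules and all $\eps>0$. Equation \eqref{sys} has exactly one solution for every initial time, initial state and bounded measurable $d$. Moreover, every path $X$ for which $X-Z^\eps$ is Lipschitz has pairwise distinct coordinates at almost every time.
\end{Theorem}
\begin{proof}
See Appendix~\ref{a:exist}.
\end{proof}

Thus the values assigned to the signs at ties do not matter once noise is present. The convex definition of solution \cite{Fi} and the parametric definition used in \cite{LWL} both reduce to \eqref{sys}. For Brownian noise and a fixed initial state, path-by-path uniqueness is known for all bounded drifts \cite{Dav}. We will need all initial states and disturbances at once.

\section{Selection of Solutions}\label{s:select}

Let $\Phi^\eps_{s,t}$ be the solution map of \eqref{sys} from time $s$ to time $t$ with $d\equiv\zero$, and let $\Phi:=\Phi^1$. By Lemma~\ref{l:comp}, these maps preserve order and commute with adding multiples of $\one$. Hence they are nonexpansive for $\|\cdot\|$ and for $\rng{\cdot}$, and
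\begin{equation}\label{sandwich}
m(x)\one+\Phi^\eps_{s,t}\zero\preceq\Phi^\eps_{s,t}x\preceq M(x)\one+\Phi^\eps_{s,t}\zero .
\end{equation}
So $M(\Phi_{s,t}\zero)$ is a stationary subadditive process, and $m(\Phi_{s,t}\zero)$ is superadditive. Both are bounded in absolute value by $L(t-s)+\|Z(t)-Z(s)\|$. The continuous-time subadditive ergodic theorem \cite{Ki} gives deterministic limits
\[
\gl:=\lim_{t\to\infty}\frac{m(\Phi_{0,t}\zero)}t,\qquad \gu:=\lim_{t\to\infty}\frac{M(\Phi_{0,t}\zero)}t,
\]
almost surely and in $L^1$. They lie in $[-L,L]$ and satisfy
\begin{equation}\label{fekete}
\E\,m(\Phi_{0,t}\zero)\le\gl\,t\le\gu\,t\le\E\,M(\Phi_{0,t}\zero).
\end{equation}
We write $\gl(C|A)$ and $\gu(C|A)$ for these speeds in a subsystem, and add the rule as a subscript when needed. Lemma~\ref{l:comp} gives
\begin{equation}\label{cross}
(C|A)\preceq(C'|A')\quad\Longrightarrow\quad\gl(C|A)\le\gu(C'|A').
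\end{equation}

\begin{Definition}[Selected Solution]
A Lipschitz path $x(\cdot)$ is a selected solution if, for almost every $t$ and every agent $i$, the cluster $(C|A)$ of $i$ in $x(t)$ satisfies
\begin{equation}\label{selected}
\dot x_i(t)=\gl(C|A)=\gu(C|A).
\end{equation}
\end{Definition}

\begin{Theorem}\label{t:select}
Let $g$ be a comparison rule and $Z$ a noise.
\begin{enumerate}
\item From every $x\in\R^n$ there is exactly one selected solution $t\mapsto S_tx$. It is a Filippov solution of $\dot x=f(x)$ under the convex definition.
\item The maps $S_t$ form a semigroup, preserve order, commute with adding multiples of $\one$, and are nonexpansive. Also $S_{\lambda t}(\lambda x)=\lambda S_tx$ for $\lambda>0$.
\item For every $T>0$,
\[
\lim_{\eps\to0}\E\sup_{x\in\R^n}\sup_{t\le T}\|\Phi^\eps_{0,t}x-S_tx\|=0 .
\]
\item Every selected solution is piecewise linear on $[0,\infty)$ with at most $N(n)$ breakpoints, where $N(n)$ depends only on $n$.
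\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix~\ref{a:select}.
\end{proof}

\section{Consensus Analysis}\label{s:cons}

Let $n\ge2$, and suppose that $|d_i(t)|\le b_i$ for a fixed $b\in\R_{\ge0}^n$. In \cite{LWL} these bounds are the diagonal weights $w_{ii}$. Let $g\pm b$ denote the rule $(g_i\pm b_i)_i$. Following the pattern of the indices in \cite{LWL}, define the Noisy Autonomy Indices
\[
\Au^+(V):=\gl_{g+b}(V|\emptyset),\qquad \Au^-(V):=-\gu_{g-b}(V|V^c).
\]
They are the speeds at which the whole of $V$ can move upward from the top and downward from the bottom. The Noisy Polarization Index is
\[
\PZ(g,b):=\max_{\substack{V_1,V_2\neq\emptyset\\ V_1\cap V_2=\emptyset}}\big[\Au^+(V_1)+\Au^-(V_2)\big],\qquad \PZ(g):=\PZ(g,\zero).
\]
By Lemma~\ref{l:comp},
\begin{equation}\label{robust}
\PZ(g)\le\PZ(g,b)\le\PZ(g)+2\|b\|.
\end{equation}

\begin{Theorem}\label{t:index}
Let $g$ be a comparison rule, $Z$ a noise, and $r,t\ge0$. As $\eps\to0$,
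\[
\sup\big\{\rng{X^\eps(t)}\ \big|\ \rng{x}=r,\ |d_i|\le b_i\ \forall i\big\}\longrightarrow\max\{0,r+\PZ(g,b)t\}
\]
in probability. Moreover,
\begin{equation}\label{range}
\rng{S_tx}\le\max\{0,\rng x+\PZ(g)t\}.
\end{equation}
Equality holds for all $t\ge0$ if $x=r\one_{V_1}$ and the pair $(V_1,V_2)$ attains $\PZ(g)$.
\end{Theorem}
\begin{proof}
See Appendix~\ref{a:index}.
\end{proof}

We have no closed form for the speeds in general. Nevertheless, the sign of the index can be determined. Call a rule \emph{cohesive} if there are $\tau,a>0$ such that
\begin{equation}\label{cohesive}
\sum_{k=0}^{N-1}\Pr\big(\rng{\Phi_{0,k\tau}\zero}>a\big)\le N/4\qquad\forall N\ge1 .
\end{equation}
Every rule with one agent is cohesive.

\begin{Lemma}\label{l:drift}
If $\PZ(g)<0$, there are $\tau,a>0$ such that $R_k:=\rng{\Phi_{0,k\tau}x}$ satisfies, for every $x$,
\begin{equation}\label{lindley}
R_{k+1}\le\max\{0,R_k-a\}+\eta_k,\qquad \E\eta_k\le a/4,
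\end{equation}
where $\eta_k:=2\sup_y\|\Phi_{k\tau,(k+1)\tau}y-S_\tau y\|$. In particular, $g$ is cohesive.
\end{Lemma}
\begin{proof}
Put $a:=|\PZ(g)|\tau$. The recursion follows from \eqref{range}. Theorem~\ref{t:select}(3) with $\eps=1/\tau$ and $T=1$ gives $\E\eta_k=o(\tau)$, so a large $\tau$ works. For $x=\zero$, sum the inequalities $R_{k+1}\le R_k-a1_{\{R_k>a\}}+\eta_k$ and take expectations to get \eqref{cohesive}.
\end{proof}

\begin{Lemma}\label{l:strict}
Let $g$ be a cohesive comparison rule whose graph has a root $i_0$. Let $g'\le g$ be a comparison rule with $g'_{i_0}\ne g_{i_0}$. Then $\gu_{g'}<\gu_g$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{a:strict}.
\end{proof}

The next theorem is the main result.

\begin{Theorem}\label{t:tree}
Let $g$ be an odd comparison rule and $Z$ a symmetric noise. Then $S_t\zero=\zero$ for all $t$. If the graph of $g$ has a spanning tree, then $\PZ(g)<0$. Otherwise, $\PZ(g)=0$.
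\end{Theorem}
\begin{proof}
See Appendix~\ref{a:tree}.
\end{proof}

For Brownian noise, the index also decides the long-time behavior at a fixed noise level. The critical case $\PZ(g)=0$ is included.

\begin{Theorem}\label{t:erg}
Let $g$ be a comparison rule, let $Z$ be Brownian, and let $d\equiv\zero$ and $\eps>0$. For the Markov process $\bar X^\eps:=(X^\eps_i-X^\eps_n)_{i<n}$, the following are equivalent:
\begin{enumerate}
\item $\PZ(g)<0$.
\item $\bar X^\eps$ has a stationary distribution.
\item There are a probability measure $\pi^\eps$ and constants $c,\lambda>0$ such that
\[
\|\operatorname{Law}(\bar X^\eps(t))-\pi^\eps\|_{TV}\le c\,e^{(c\rng{x}-\lambda t)/\eps}\qquad\forall x\in\R^n,\ t\ge0 .
\]
\end{enumerate}
The constants in (3) can be chosen independently of $\eps$.
\end{Theorem}
\begin{proof}
See Appendix~\ref{a:erg}.
\end{proof}

\begin{Corollary}\label{c:main}
Consider the signum protocol on any weighted directed graph with a symmetric noise. All selected solutions reach consensus if and only if the graph has a spanning tree. In that case, the largest consensus time over initial states of range $r$ is exactly $r/|\PZ(g)|$, and $\PZ(g,b)<0$ whenever $2\|b\|<|\PZ(g)|$.

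If the noise is Brownian and $d\equiv\zero$, then for every $\eps>0$ the differences between the agents are exponentially ergodic when there is a spanning tree, and have no stationary distribution otherwise.
\end{Corollary}
\begin{proof}
Apply Theorems~\ref{t:index}, \ref{t:tree} and \ref{t:erg}, together with \eqref{robust}, to the rule \eqref{signrule}.
\end{proof}

\section{Computation of Selected Solutions}\label{s:comp}

The first result measures how closely a noisy trajectory follows the selected solution. A bound of the same order for the ordered particles of a rank-based system is \cite[Proposition 3.2]{JR}.

\begin{Theorem}\label{t:rate}
Let $g$ be a comparison rule and let $Z$ be Brownian. There is a constant $c$ such that
\[
\E\sup_{t\le T}\|\Phi^\eps_{0,t}x-S_tx\|^2\le c\,\eps T\qquad\forall x\in\R^n,\ \eps>0,\ T>0 .
\]
\end{Theorem}
\begin{proof}
See Appendix~\ref{a:rate}.
\end{proof}

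The order $\eps T$ is optimal, because the error equals $Z^\eps$ as long as agents that start far apart have not met. Applied to subsystems, the theorem shows that paths of length $t$ determine all speeds, and hence the index, with root mean square error $O(t^{-1/2})$.

The Euler scheme with step $h$ is obtained from \eqref{sys} by evaluating $f$ at time $h\lfloor s/h\rfloor$ in place of $s$.

\begin{Corollary}\label{c:euler}
For any comparison rule and noise, the Euler scheme with $d\equiv\zero$ converges to $S_tx$ in $L^1$, uniformly on bounded time intervals, as $\eps\to0$ and $h/\eps\to0$.
\end{Corollary}
\begin{proof}
See Appendix~\ref{a:exist}.
\end{proof}

So the sensitivity seen in the simulations of \cite{LWL} disappears in the limit if each step receives independent Gaussian dither of size $\sigma_h$ with $h\ll\sigma_h\ll\sqrt h$.

\section{Interpretation in Opinion Dynamics}\label{s:opinion}

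In \cite{LWL}, the signum protocol models individuals who can only compare their opinions. There, a partition into two strong communities can sustain dissensus, and a group can move beyond every opinion initially held.

Under small symmetric noise and without disturbances, the picture changes. Theorem~\ref{t:tree} and order preservation give
\[
m(x)\one\preceq S_tx\preceq M(x)\one,
\]
so no group becomes more extreme than the initial opinions. Dissensus can persist only if two disjoint groups receive no outside influence at all. Community structure then affects the consensus time, but not whether consensus occurs. On a graph with a spanning tree, lasting dissensus in the vanishing-noise limit requires either disturbances large enough that $\PZ(g,b)\ge0$, or noise that is not symmetric.

\section{Illustrative Examples}\label{s:ex}

\subsection{Example with $\PZ(g)<0<\mathbb P(\mathcal W)$}

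Take the three-agent graph of \cite[Example 1]{LWL}, with nonzero weights $w_{12}=2$, $w_{21}=3$ and $w_{23}=w_{31}=1$. It has $\mathbb P(\mathcal W)=1$. Let the noise be symmetric and $b=\zero$.

In the subsystem $(\{1,2\}|\emptyset)$, the drifts are $3s-1$ and $-2s$, where $s=\sign(x_2-x_1)$. Its Filippov solution from $\zero$ keeps the two agents together, and $2x_1+3x_2$ has drift $-2$. Hence $\Au^\pm(\{1,2\})=-2/5$. Also $\Au^\pm(\{3\})=-1$, and every other nonempty proper subset has $\Au^\pm\le-2$. Therefore $\PZ(g)=-7/5$. Of the two solutions from $[0,1,2]^T$ displayed in \cite{LWL}, the noise selects the one that reaches consensus at time $1$.

\subsection{Example of Polarization by Skewed Noise}\label{ss:skew}

Join two directed triangles by weak edges:
\[
w_{21}=w_{32}=w_{13}=w_{54}=w_{65}=w_{46}=1,\qquad w_{14}=w_{41}=1/12 .
\]
All other weights vanish, and $b=\zero$. The graph is strongly connected, so every symmetric noise selects consensus.

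Let $p$ be the $1$-periodic function that rises linearly from $0$ to $1$ on $[0,11/12]$ and falls linearly back to $0$ on $[11/12,1]$. Then $p(s+1/3)>p(s)$ on $[0,7/12]$, and equality holds at finitely many points per period. Hence
\[
\int_0^1\sign\big(p(s+1/3)-p(s)\big)\,\mathrm ds\ge1/6 .
\]
Let $\varphi$ be uniform on $[0,1]$ and independent of a standard Brownian motion $B$. For $i=1,2,3$, put $q_i(t):=p(t+\varphi+i/3)$ and $q_{i+3}:=-q_i$. Then $Z(t):=\sigma B(t)+\lambda(q(t)-q(0))$ is a noise for all $\sigma,\lambda>0$.

Let $V=\{1,2,3\}$. Let $X$ solve $(V|\emptyset)$ with $\eps=1$ from $\lambda q_V(0)$, and put $Y:=X-\lambda q_V$. On $[0,1]$, the path $Y$ is bounded uniformly in $\lambda$. So, as $\lambda\to\infty$, each $Y_i(1)-\sigma B_i(1)$ converges boundedly to a limit of at least $1/6-1/12$. Choose $\sigma$ small and then $\lambda$ large, so that $\E\,m(Y(1))>0$. Restarting at integer times and using order preservation gives $\E\,m(Y(k))\ge k\,\E\,m(Y(1))$. Thus $\Au^+(V)>0$. The reflected argument gives $\Au^-(V^c)>0$.

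By Lemma~\ref{l:comp}, in every selected solution for this noise, agents $1$--$3$ tend to $+\infty$ and agents $4$--$6$ tend to $-\infty$ at linear speed. So symmetry cannot be removed from Theorem~\ref{t:tree}. These divergent paths are Filippov solutions of \eqref{signum} and start from every initial state. Yet the differences in the same system are exponentially ergodic under Brownian noise of any intensity.

\section{Conclusion}\label{s:concl}

Vanishing noise of the class considered here selects one solution of the signum protocol on every weighted directed graph. When the noise is symmetric, a spanning tree is necessary and sufficient for finite-time consensus of the selected solutions. When it is Brownian, the same condition characterizes ergodicity. The proof that the index is negative is qualitative, and an explicit general lower bound on $|\PZ(g)|$ in terms of the weights and the noise remains to be found.

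\appendix

\section{Proofs of Theorem~\ref{t:exist} and Corollary~\ref{c:euler}}\label{a:exist}

By scaling, take $\eps=1$. Fix $T,\Lambda>0$. Let $\theta(\delta)$ be the supremum, over paths $X$ with $X-Z$ $\Lambda$-Lipschitz, of the time in $[0,T]$ during which two coordinates of $X$ are within $\delta$ of each other. We claim that
\begin{equation}\label{rough}
\theta(\delta)\to0\quad\text{almost surely as }\delta\to0 .
\end{equation}

Fix $i\ne j$ and put $\zeta:=Z_i-Z_j$. Let $Q$ be the area of the set of $(s,t)\in[0,T]^2$ with $|s-t|\le\delta$ and $|\zeta(t)-\zeta(s)|\le(2+2\Lambda)\delta$. Given $J$, the increment $\zeta(t)-\zeta(s)$ is Gaussian, with variance a positive multiple of $|t-s|$. The second condition therefore has probability at most $c\delta|t-s|^{-1/2}$, and $\E Q\le c\delta^{3/2}$.

Let $F:=\{t\le T\mid |X_i(t)-X_j(t)|\le\delta\}$. Any two times of $F$ within $\delta$ of each other form a pair counted by $Q$. Cover $[0,T]$ by $\lceil T/\delta\rceil$ consecutive intervals of length $\delta$. The Cauchy--Schwarz inequality gives $|F|^2\le\lceil T/\delta\rceil Q$. This bound does not depend on $X$ and has mean $O(\delta^{1/2})$, so it tends to zero almost surely along $\delta=2^{-k}$. Since $\theta$ is monotone, \eqref{rough} follows. Taking all integer $T$ and $\Lambda$ proves the statement about ties.

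Uniqueness follows from Lemma~\ref{l:comp}. For existence, let $X^h$ be the Euler scheme and take $\Lambda\ge L+\sup_t\|d(t)\|$. The scheme solves \eqref{sys} with an additional disturbance $e^h$ satisfying $\|e^h\|\le2L$. Let $\omega$ be the modulus of continuity of $Z$ on $[0,T]$. Then $e^h(s)=\zero$ unless two coordinates of $X^h(s)$ are within $2\Lambda h+2\omega(h)$. Hence
\begin{equation}\label{defect}
\int_0^T\|e^h(s)\|\,\mathrm ds\le2L\,\theta\big(2\Lambda h+2\omega(h)\big)\longrightarrow0 .
\end{equation}
By Lemma~\ref{l:comp}, $X^h$ is uniformly Cauchy on $[0,T]$. Its limit has no ties at almost every time, and $f$ is continuous away from ties. By dominated convergence, the limit solves \eqref{sys}. Other initial times are treated in the same way.

The construction shows that $\Phi_{s,t}$ is a measurable function of the noise increments on $[s,t]$. The whole argument also applies when $J$ is any fixed continuous path.

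For Corollary~\ref{c:euler}, rescale so that the step becomes $\rho:=h/\eps\le1$. By Lemma~\ref{l:comp}, the distance on $[0,T]$ between the original scheme and $X^\eps$ is at most $\eps\int_0^{T/\eps}\|e^\rho(s)\|\,\mathrm ds$. Apply the bound in \eqref{defect} to each unit interval, computing $\theta$ and $\omega$ on a window of length $2$ that also contains the preceding grid point. These bounds have a common law and are at most $4L$, so their mean tends to zero with $\rho$. The expected distance is thus $(T+\eps)\,o(1)$. Now apply Theorem~\ref{t:select}(3). \qed

\section{Proof of Theorem~\ref{t:select}}\label{a:select}

\emph{Uniqueness.} Let $x(\cdot)$ and $y(\cdot)$ be selected solutions, and let $i$ maximize $x_i(t)-y_i(t)$. Then $x_j-x_i\le y_j-y_i$ for all $j$. So the clusters of $i$ in $x(t)$ and in $y(t)$ satisfy $(C|A)\preceq(C'|A')$. By \eqref{cross} and \eqref{selected}, $M(x(t)-y(t))$ is nonincreasing. This gives uniqueness. Together with existence it gives (2), since \eqref{selected} is invariant under time shifts, translations and scaling.

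\emph{Existence and convergence.} By stationarity, the flow of each subsystem satisfies
\begin{equation}\label{windows}
M(\Phi^\eps_{s,s'}\zero)\to(s'-s)\gu,\qquad m(\Phi^\eps_{s,s'}\zero)\to(s'-s)\gl
\end{equation}
in probability, for all $s<s'$. Every sequence $\eps\to0$ has a subsequence along which, almost surely, $Z^\eps\to\zero$ locally uniformly and \eqref{windows} holds for all subsystems and all rational $s<s'$. Fix such an outcome. The paths $\Phi^\eps_{0,\cdot}x-Z^\eps$ are $L$-Lipschitz, so they have locally uniform limit points. Let $y$ be one.

Call $t$ \emph{regular} if $y$ is differentiable at $t$ and coordinates that are equal at $t$ have equal derivatives there. Almost every time is regular. Let $(C|A)$ be the cluster of $i$ at a regular time $t$. Near $t$ and for small $\eps$, the coordinates in $C$ solve this subsystem. For rational $s<s'$ slightly larger than $t$, \eqref{sandwich} and \eqref{windows} give
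\[
m(y_C(s))\le M(y_C(s'))-(s'-s)\gu(C|A)\le M(y_C(s)).
\]
Letting $s\downarrow t$ yields $M(y_C(s'))=y_i(t)+(s'-t)\gu(C|A)$. Letting $s'\downarrow t$ then yields $\dot y_i(t)=\gu(C|A)$. The same argument with minima gives $\dot y_i(t)=\gl(C|A)$.

So $y$ is a selected solution. By uniqueness, it depends neither on the outcome nor on the subsequence. This proves convergence in probability for each $x$. On any bounded interval, $\dot y$ is a weak limit of $f(\Phi^\eps_{0,\cdot}x)$, so $y$ satisfies the convex Filippov inclusion.

Suppose that $\sup_{t\le T}\|Z^\eps(t)\|\le1$. A gap of at least $2LT+3$ between consecutive ordered coordinates of $x$ is then not closed by time $T$. Shrinking it to $2LT+3$ changes neither $\Phi^\eps_{0,t}x-x$ nor $S_tx-x$. By translation invariance, the supremum in (3) reduces to a compact set of $x$. On that set, nonexpansiveness turns pointwise convergence into uniform convergence. The error is always at most $2LT+\sup_{t\le T}\|Z^\eps(t)\|$, which gives convergence in $L^1$.

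\emph{Number of breakpoints.} We use induction on $n$, with $N(1)=0$. By scaling, $S_t\zero$ is linear in $t$, and the same holds in every subsystem. Distinct clusters stay apart for a short time. So a selected solution $x(\cdot)$ is linear on a right neighborhood of every $t$, with some slope $u(t)$. Each $u_i(t)$ is one of at most $3^n$ numbers $\gu(C|A)$.

Since $M(x(t+h)-x(t))$ is nonincreasing in $t$, so is $M(u(t))$. Hence $[0,\infty)$ splits into at most $3^n$ intervals $[t_0,t_1)$ on which $M(u)$ has a constant value $\bar u$. On such an interval, the functions $y_i(t):=x_i(t)-\bar ut$ are nonincreasing. Call the numbers $y_j(t_0)$, $j\in\V$, \emph{levels}.

We claim that if $u_i(t)=\bar u$, then $\ell:=y_i(t)$ is a level. Increasing $t$ slightly, we may assume that \eqref{selected} holds at $t$. The cluster $(C|A)$ of $i$ then has $\gl(C|A)=\bar u$. On $[t_0,t]$ we have $y_j>\ell$ for $j\in A$, and $\mu:=m(y_C)\ge\ell$.

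If $\ell$ is not a level, then $\mu$ first equals $\ell$ at a time $s>t_0$. Just before $s$, every $y_j$ with $j\in A$ exceeds $\mu$. So the cluster $(C'|A')$ of an agent of $C$ attaining $\mu$ satisfies $(C|A)\preceq(C'|A')$. By \eqref{cross}, $\dot\mu\ge0$ almost everywhere just before $s$. This contradicts the choice of $s$ and proves the claim.

Thus some agent is at a level at every time in $[t_0,t_1)$. Each monotone $y_i$ occupies each level during a single interval, possibly empty. Remove the at most $2n^2$ endpoints of these intervals. On each remaining interval, every agent stays at one level or stays in one component of the complement of the levels. Agents at levels move linearly. The agents in one component follow a selected solution of a subsystem with fewer than $n$ agents. So we may take
\[
N(n)=3^n(2n^2+1)\big(1+nN(n-1)\big).
\]
\qed

\section{Proof of Theorem~\ref{t:index}}\label{a:index}

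By Lemma~\ref{l:comp}, the solution is continuous in $(x,d)\in\R^n\times L^1$, so the supremum is measurable.

For the upper bound, fix a subsequence and an outcome as in Appendix~\ref{a:select}, with \eqref{windows} holding for the rules $g\pm b$. Take any admissible initial states and disturbances, which may depend on $\eps$, normalized by $m(x)=0$. Let $y$ be a limit point of the solutions.

Let $t$ be a regular time with $\rng{y(t)}>0$. Let $V_1$ and $V_2$ be the sets of maximal and minimal agents; they are disjoint. Near $t$, the coordinates in $V_1$ solve $(V_1|\emptyset)$ with disturbance at most $b$. Lemma~\ref{l:comp} and \eqref{windows} give, for rational $s<s'$ slightly larger than $t$,
\[
m(y_{V_1}(s'))\le M(y_{V_1}(s))+(s'-s)\Au^+(V_1).
\]
Let $s\downarrow t$ and then $s'\downarrow t$. The common derivative of the maximal agents is at most $\Au^+(V_1)$. Likewise, that of the minimal agents is at least $-\Au^-(V_2)$. So $\frac{\mathrm d}{\mathrm dt}\rng{y}\le\PZ(g,b)$ almost everywhere on $\{\rng y>0\}$. Integrating from the last zero of $\rng y$, or from time $0$ if there is none, gives the upper bound.

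For the lower bound, let $(V_1,V_2)$ attain the index. Take $x=r\one_{V_1}$, with $d_i=b_i$ on $V_1$ and $d_i=-b_i$ elsewhere. Compare with $(V_1|\emptyset)$ and with $(V_2|V_2^c)$ by Lemma~\ref{l:comp}. Every limit point satisfies
\[
m(y_{V_1}(t))\ge r+\Au^+(V_1)t,\qquad M(y_{V_2}(t))\le-\Au^-(V_2)t .
\]
This gives the lower bound. The case $b=\zero$ gives the statements about $S_t$. \qed

\section{Proof of Lemma~\ref{l:strict}}\label{a:strict}

Let $\tau,a$ be as in \eqref{cohesive}, let $\Phi'$ be the flow of $g'$, and let $L>0$ bound both rules. For a common initial state $x$, put
\[
X(t):=\Phi_{0,t}x,\qquad X'(t):=\Phi'_{0,t}x,\qquad D:=X-X'.
\]
The path $D$ is $2L$-Lipschitz whatever the noise does. By Lemma~\ref{l:comp}, $m(D)$ is nondecreasing, and so $D\succeq\zero$.

\emph{Step 1: for every $x$ and every fixed continuous path $J$, we have $m(D(\tau))>0$ with positive probability.}

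The noise can rearrange $X$ before $D$ has time to change. Precisely, let $t_0\ge0$, $h>0$ and $y\in\R^n$. Brownian motion has full support. So, conditionally on the past at $t_0$, there is positive probability that $\|X(t_0)+Z(t)-Z(t_0)-y\|\le Lh$ throughout $[t_0+h,t_0+2h]$. On this event,
\begin{equation}\label{steer}
\|X(t)-y\|\le3Lh\qquad\forall t\in[t_0+h,t_0+2h].
\end{equation}
We always take $t_0+2h<\tau$, and we put $H:=6L\tau$. Since $0\le D_k\le2L\tau$, two agents whose targets differ by at least $H$ are ordered as their targets, in both $X$ and $X'$, during \eqref{steer}.

First choose $A$ with $g_{i_0}(A)>g'_{i_0}(A)$. Use \eqref{steer} with $t_0=0$, $y_{i_0}=0$, $y_k=H$ on $A$, and $y_k=-H$ elsewhere. Then $\dot D_{i_0}>0$ on $[h,2h]$. So $D_{i_0}(2h)>0$ with positive probability.

Now let $i_0\in U\subsetneq\V$. Suppose that, for some $t_0<\tau$, all $D_k(t_0)$ with $k\in U$ are positive with positive probability. Choose $\delta>0$ such that the event $\{m(D_U(t_0))\ge\delta\}$ has positive probability, and work on this event. Since $i_0$ is a root, there is an edge $(j,i)$ with $j\in U$ and $i\notin U$. Choose $A\subset\V\setminus\{i,j\}$ with $g_i(A\cup\{j\})>g_i(A)$. Use \eqref{steer} with $Lh\le\delta/100$ and
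\[
y_i=0,\qquad y_j=\delta/2,\qquad y_k=H\text{ on }A,\qquad y_k=-H\text{ elsewhere}.
\]

During $[t_0,t_0+2h]$, each $D_k$ changes by at most $0.04\delta$. So the coordinates in $U$ stay positive, and so does $D_i$ if $D_i(t_0)\ge\delta/4$. If instead $D_i(t_0)<\delta/4$, then on $[t_0+h,t_0+2h]$,
\[
0<X_j-X_i\le0.56\delta<0.67\delta\le D_j-D_i .
\]
Thus $j$ is above $i$ in $X$ and below $i$ in $X'$, and $\dot D_i=g_i(A\cup\{j\})-g'_i(A)>0$. In both cases, $D(t_0+2h)$ is positive on $U\cup\{i\}$.

After finitely many such steps, $U=\V$. Since $m(D)$ is nondecreasing, Step 1 follows.

\emph{Step 2: the gains accumulate.} Define
\[
\Delta_k(x):=m\big(\Phi_{k\tau,(k+1)\tau}x-\Phi'_{k\tau,(k+1)\tau}x\big)\ge0 .
\]
This function is bounded, $2$-Lipschitz, and invariant under adding multiples of $\one$. By Step 1 and compactness,
\[
\kappa(J):=\min_{\rng x\le a}\E[\Delta_0(x)\mid J]>0 .
\]
Choose $\kappa_0>0$ with $\Pr(\kappa(J)<\kappa_0)\le1/4$.

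Take $x=\zero$ and put $\mu_k:=m(D(k\tau))$. Then $X'(k\tau)\preceq X(k\tau)-\mu_k\one$. Applying the order-preserving map $\Phi'_{k\tau,(k+1)\tau}$ gives
\[
\mu_{k+1}\ge\mu_k+\Delta_k(X(k\tau)).
\]
Condition on $J$ and on $B$ up to time $k\tau$. The last term has conditional mean at least $\kappa_0$, unless $\rng{X(k\tau)}>a$ or $\kappa(J(k\tau+\cdot)-J(k\tau))<\kappa_0$. By \eqref{cohesive} and stationarity, $\E\mu_N\ge\kappa_0N/2$.

Finally, $M(X'(N\tau))\le M(X(N\tau))-\mu_N$. Take expectations, divide by $N\tau$, and let $N\to\infty$. This gives $\gu_{g'}\le\gu_g-\kappa_0/(2\tau)$. \qed

\section{Proof of Theorem~\ref{t:tree}}\label{a:tree}

Here $b=\zero$. For an odd rule, $f(-x)=-f(x)$ away from ties. By Theorem~\ref{t:exist}, the negative of a solution driven by $Z$ is a solution driven by $-Z$. These noises have the same law, and $S_t\zero$ is deterministic. Hence $S_t\zero=-S_t\zero=\zero$. In particular,
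\begin{equation}\label{zerospeed}
\gl=\gu=0\quad\text{for every odd rule with symmetric noise}.
\end{equation}
The same reflection exchanges $(V|\emptyset)$ and $(V|V^c)$. So $\Au^+(V)=\Au^-(V)$, and we write $\Au(V)$ for both.

For nonempty $V\subset\V$, define a comparison rule on $V$ by
\[
g^V_i(I):=\tfrac12\big[g_i(I)+g_i(I\cup V^c)\big],\qquad I\subset V\setminus\{i\}.
\]
It is odd, and it dominates the rule of $(V|\emptyset)$. By \eqref{zerospeed}, $\Au(V)\le0$. If $V$ is closed, the two rules coincide and $\Au(V)=0$. A graph without a spanning tree has two disjoint closed sets, so in that case $\PZ(g)=0$.

We prove by strong induction on $n\ge2$, for all odd rules and symmetric noises, that a spanning tree implies $\PZ(g)<0$. By Lemma~\ref{l:drift}, the induction hypothesis makes every odd rule with a spanning tree and fewer than $n$ agents cohesive. For $n=2$, this holds trivially.

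Let $V_1,V_2$ be disjoint and nonempty. One of them, say $V$, misses a root and therefore contains no closed set. It suffices to show that $\Au(V)<0$.

Let $K\subset V$ be a minimal closed set of the graph of $g^V$. It is strongly connected in that graph. For $i\in K$, the value $g^V_i(I)$ depends only on $I\cap K$. Both summands of $g_i^V$ are nondecreasing, so each of them also depends only on $I\cap K$. Hence, for $I\subset K\setminus\{i\}$,
\[
g_i(I\cup(V\setminus K))=g_i(I),\qquad g_i(I\cup V^c)=g_i(I\cup K^c).
\]

The second identity says that $g^V$ restricts on $K$ to the odd rule $g^K$. Every agent of $K$ is a root for $g^K$, and $K$ has fewer than $n$ agents. So $g^K$ is cohesive.

The first identity says that the subsystem $(K|V\setminus K)$ has the rule $g'_i(I)=g_i(I)$, and so $g'\le g^K$. If $g'=g^K$, then $g_i(I)=g_i(I\cup K^c)$ for all $i\in K$ and $I\subset K\setminus\{i\}$. By monotonicity, $K$ would be closed for $g$, which is excluded. Therefore Lemma~\ref{l:strict} applies to $g'$ and $g^K$. With \eqref{cross} and \eqref{zerospeed}, it gives
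\[
\Au(V)=\gl(V|\emptyset)\le\gu(K|V\setminus K)=\gu_{g'}<\gu_{g^K}=0 .
\]
\qed

\section{Proof of Theorem~\ref{t:erg}}\label{a:erg}

By scaling, take $\eps=1$. The process $\bar X$ is Feller by nonexpansiveness. By Girsanov's theorem, its transition probabilities at positive times are equivalent to Lebesgue measure. So it has at most one stationary distribution, as does each sampled chain.

We use the following standard result \cite[Proposition 6.2.8, Theorems 15.0.1 and 16.0.1]{MT}. Let $P$ be a Lebesgue-irreducible aperiodic Feller kernel on a Euclidean space. Suppose that $PW\le qW+c1_F$ for a finite function $W\ge1$, a number $q<1$ and a compact set $F$. Then $P$ has an invariant probability $\pi$, and $\|P^k(x,\cdot)-\pi\|_{TV}\le cW(x)\rho^k$ for some $\rho<1$.

(1)$\Rightarrow$(3). In Lemma~\ref{l:drift}, the $\eta_k$ are now independent and identically distributed, and $\eta_k$ is independent of the past at time $k\tau$. They have all exponential moments, because $\eta_0\le4L\tau+2\|B(\tau)\|$. For small $\vartheta>0$, we have $q:=\E e^{\vartheta(\eta_0-a)}<1$. By \eqref{lindley}, the drift condition holds for the chain sampled at times $k\tau$, with $W=e^{\vartheta\rng{x}}$ and $F=\{\rng x\le a\}$. By uniqueness, $\pi$ is invariant at all times. The distance to $\pi$ is nonincreasing in time, so (3) follows.

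(3)$\Rightarrow$(2). A limit in total variation is stationary.

(2)$\Rightarrow$(1). Let $x$ be a random initial state, independent of $B$, whose differences have the stationary law. Since
\[
\rng{\Phi_{0,t}\zero}\le\rng{\Phi_{0,t}x}+\rng x,
\]
the left side is tight in $t$. So $g$ is cohesive, and $\gl=\gu=:v$. By \eqref{cross}, $\Au^+(V)\le v$ and $\Au^-(V)\le-v$ for all $V$.

Suppose that $K_1,K_2$ are disjoint closed sets. The agents of $K_1\cup K_2$ form an autonomous system whose differences have a stationary law. Adding $\one_{K_1}$ commutes with its flow and produces a different stationary law. This contradicts uniqueness. Hence the graph has a root $i_0$.

Let $V$ be nonempty with $i_0\notin V$. Put $g'_i(A):=g_i(A\cap V)$ for $i\in V$, and $g'_i:=g_i-1$ for $i\notin V$. Under $g'$, the agents of $V$ solve $(V|\emptyset)$. Lemma~\ref{l:strict} gives $\Au^+(V)\le\gu_{g'}<v$. The reflected process $-X$ obeys a cohesive comparison rule with the same graph, so likewise $\Au^-(V)<-v$. One of any two disjoint sets misses $i_0$. Hence $\PZ(g)<0$. \qed

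\section{Proof of Theorem~\ref{t:rate}}\label{a:rate}

By scaling, take $\eps=1$. Write $X(t):=\Phi_{0,t}x$, and let $\mathcal E(x,T)$ be the $L^2$ norm of $\sup_{t\le T}\|X(t)-S_tx\|$. We prove $\mathcal E(x,T)\le c\sqrt T$ by induction on $n$. For $n=1$, this is Doob's inequality.

Nonexpansiveness and stationarity give
\[
\mathcal E(x,T+T')\le\mathcal E(x,T)+\mathcal E(S_Tx,T').
\]
By Theorem~\ref{t:select}(4), $[0,T]$ splits into intervals, bounded in number in terms of $n$, in whose interiors the clusters of $S_tx$ do not change. So we may assume that they do not change on $(0,T)$.

\emph{Case i: there are at least two clusters.} Let $U$ be the set of maximal agents. Let $Y$ consist of the noisy solutions of $(U|\emptyset)$ and $(U^c|U)$ from $x$. By induction, $e:=\sup_{t\le T}\|Y(t)-S_tx\|$ has $L^2$ norm at most $c\sqrt T$.

For any $\lambda>2e$, the path $Y+\lambda\one_U$ keeps $U$ strictly above $U^c$. It therefore solves the full system on $[0,T]$. Lemma~\ref{l:comp} holds path by path, so it applies although $\lambda$ is random. It gives $\zero\preceq Y+\lambda\one_U-X\preceq\lambda\one$. Hence $\|X-Y\|\le\lambda$, and the total error is at most $3e$.

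In the remaining cases there is one cluster. We may take $x=\zero$, so that $S_t\zero=vt\one$ with $v=\gl=\gu$.

\emph{Case ii: $\PZ(g)\ge0$.} By Theorem~\ref{t:index}, the selected solution from $r\one_{V_1}$ never reaches consensus when $r>0$. All of its intervals fall under Case i. Thus $\mathcal E(\zero,T)\le\mathcal E(r\one_{V_1},T)+2r\le c\sqrt T+2r$, with $c$ independent of $r$. Let $r\to0$.

\emph{Case iii: $\PZ(g)<0$.} Take $\tau,a$ from Lemma~\ref{l:drift}. For $T\le\tau$, the bound $2LT+\sup_{t\le T}\|B(t)\|$ suffices. Otherwise, increase $T$ to a multiple $N\tau$. Iterating \eqref{lindley} gives
\[
R_k\le a+\max_{0\le l<k}\sum_{j=l}^{k-1}(\eta_j-\E\eta_j).
\]
On the $k$th block, the range exceeds $R_k$ by at most $2L\tau+2\xi_k$, where $\xi_k:=\sup_{s\le\tau}\|B(k\tau+s)-B(k\tau)\|$. Use Doob's inequality and $\E\max_{k<N}\xi_k^2\le cN$. They show that $R^*:=\sup_{t\le T}\rng{X(t)}$ has $L^2$ norm at most $c\sqrt T$. By \eqref{fekete},
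\[
|\E X_1(s)-vs|\le\E R^*\qquad\forall s\le T .
\]

Resample the Brownian increments on one block, and let $\xi'_k$ be the new value of $\xi_k$. The state at the end of that block changes by at most $2L\tau+\xi_k+\xi_k'$. By nonexpansiveness, so does $X_1(T)$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance by half the sum of the mean squares of these changes. Hence $\operatorname{Var}X_1(T)\le cT$.

Let $G(t)$ be the conditional expectation of $X_1(T)$ given the past at time $t$. By Doob's inequality, $\sup_{t\le T}|G(t)-vT|$ has $L^2$ norm at most $c\sqrt T$. By \eqref{sandwich}, for every $i$,
\[
|X_1(T)-X_i(t)-(\Phi_{t,T}\zero)_1|\le\rng{X(t)} .
\]
Conditioning on the past gives $|G(t)-X_i(t)-\E X_1(T-t)|\le\rng{X(t)}$. Therefore
\[
|X_i(t)-vt|\le|G(t)-vT|+R^*+\E R^*,
\]
which completes the proof. \qed

\end{document}
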